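# SOLVING GAMES BY STEEPEST DESCENT CAN TAKE EXPONENTIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric matrix game can be solved in finite time by moving a mixed strategy, at unit Euclidean speed, in the direction in which the best response payoff decreases fastest. We prove that the worst-case time, over all $n\times n$ games and all initial strategies, is $2^{\Theta(n)}$. The lower bound comes from maxima of $O(d)$ affine functions on $\mathbb R^d$ whose steepest descent curves are exponentially long inside a ball of fixed radius. The hard games necessarily have payoffs with exponentially many digits: for integer payoffs bounded by $M$ the time is $O(n\log (nM))$.

*2020 Mathematics Subject Classification.* 90C05, 91A05, 37N40.

*Key words and phrases.* Symmetric matrix game, differential equation, steepest descent, length of a gradient curve, linear programming.

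## 1. Introduction

Symmetric matrix games and linear programs are two forms of one problem, and attempts to solve it by a differential equation go back to Brown and von Neumann [1]. Their trajectories in general approach the optimal strategies only as $t\to\infty$. Gelashvili, Tutberidze and Iordanishvili [2] proposed a piecewise constant descent field of unit speed, with the aim of reaching an optimal strategy in finite time. They gave no estimate of this time. It is natural to ask whether such a descent always ends within a time polynomial in the number of strategies. At unit speed, this is a question about the length of a trajectory.

Two lines of earlier work come close to it. The first counts steps. The simplex method can make exponentially many [3], and so can the gravitational method, a form of steepest descent for linear programs [4], [5]. Many steps need not make a long trajectory, however: for payoffs with polynomially many digits the length is polynomial (Proposition 2.3). The central path of a linear program can have exponential total curvature [6], which again is a different quantity.

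The second line concerns arbitrary convex functions on $\mathbb R^d$. Their gradient curves in the unit ball have length at most $2^{O(d\log d)}$ [7], and examples of length $\Omega(\sqrt d)$ are given in [8]. As I recall, S. Bubeck has announced an exponential lower bound, from unpublished work with O. Angel, T. Merchán Rodríguez and F. Nazarov. No novelty is claimed here for the mere existence of exponentially long gradient curves. But general theorems which realize a curve as a gradient curve, such as [9], do not control the complexity of the function. The obvious realization of a polygon uses one affine function per side, and so gives a game of exponential size.

In the present paper exponential length is obtained with a *linear* number of affine functions. This determines the worst-case time of steepest descent in matrix games up to the base of the exponential. I know of no earlier superpolynomial lower bound on the length in terms of the number of affine pieces.

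Throughout, $A$ is a real skew-symmetric $n\times n$ matrix with rows $a_i$, where $n\ge2$, and $Y$ is the simplex of mixed strategies. We put
$$f(y)=\max_i a_iy,\qquad I(y)=\{i:a_iy=f(y)\}.$$
Then $f\ge0$ on $Y$, and the zeros of $f$ are the optimal strategies. Lengths are Euclidean.

## 2. The Steepest Descent Method and Some of Its Characteristics

A *gradient curve* of a proper lower semicontinuous convex function $\Phi$ is a solution of $\dot X\in-\partial\Phi(X)$. Exactly one starts at each point where $\Phi$ is finite [10, Ch. III]. For almost all times it satisfies
$$\dot X\cdot(X-X')\le\Phi(X')-\Phi(X)\quad\text{for all }X'.\tag{1}$$
In particular, its distance from any minimizer does not increase.

For a game, let $\Phi=f$ on $Y$ and $\Phi=+\infty$ outside $Y$. Then $\partial\Phi(y)$ consists of the vectors $a+\lambda\mathbf 1-\pi$, where $a\in\operatorname{conv}\{a_i:i\in I(y)\}$, $\lambda\in\mathbb R$, and $\pi\ge0$ vanishes on the support of $y$. Let $g(y)$ be its shortest element. If $y$ is not optimal, then $v(y)=-g(y)/|g(y)|$ is the unique solution of
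$$\max_{i\in I(y)}a_ih\to\min,\qquad |h|=1,\quad \sum_jh^j=0,\quad (y^j=0)\Rightarrow(h^j\ge0),\tag{2}$$
and the minimum equals $-|g(y)|$. The *steepest descent method* is the equation $\dot y=v(y)$. Its trajectory is the gradient curve of $\Phi$, traversed at unit speed. Denote by $T(A,y_0)$ the time it takes from $y_0$ to an optimal strategy. This time is unchanged when $A$ is multiplied by a positive number.

The following facts are elementary.

**Proposition 2.1.** *The trajectory is a polygon with at most $4^n$ sides and ends at an optimal strategy. Hence $T(A,y_0)\le\sqrt2\cdot4^n$.*

*Proof.* Put $g=g(y)$. For small $t>0$, the set $\partial\Phi(y-tg)$ is the face of $\partial\Phi(y)$ on which the scalar product with $g$ is least. This face contains $g$, so the motion is rectilinear. At the end of a maximal segment, $g$ is still a subgradient but is no longer the shortest one. Thus $|g|$ strictly decreases from side to side. It depends only on $I(y)$ and the support of $y$, so it takes at most $4^n$ values. The motion stops when $g=0$, and each side has length at most $\sqrt2$. □

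The field of [2] is defined by (2) with the additional requirements that all $a_ih$, $i\in I(y)$, be equal and that $h^j=0$ whenever $y^j=0$.

**Proposition 2.2.** *Except at its finitely many vertices, the trajectory satisfies the differential equation of* [2].

*Proof.* Inside a side, $I(y)$ and the support of $y$ are constant. Hence $v(y)$ meets the additional requirements, and is also the unique solution of the restricted problem. □

**Proposition 2.3.** *If the entries of $A$ are integers of absolute value at most $M\ge1$, then $T(A,y_0)\le1+\sqrt2\,(n+1)\ln(nM)$.*

*Proof.* Let $y$ be nonoptimal. The system $a_ih\le-1$ $(i\in I(y))$, $\sum h^j=0$, $h^j\ge0$ $(y^j=0)$ is solvable. By Cramer's rule it has a solution with $|h^j|\le n!M^n$. Hence $|g(y)|\ge\sigma:=(\sqrt n\,n!M^n)^{-1}$. Convexity also gives $|g(y)|\ge f(y)/\sqrt2$. Since $df/dt=-|g|$ and $f\le M$, we have $f\le\sigma$ after time $\sqrt2\ln(M/\sigma)$, and $f=0$ at most one time unit later. □

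So the method has the following characteristics:

1. It always stops at an optimal strategy.
2. It follows the field of [2] and has no deadlocks.
3. Its time is polynomial in the number of digits of the data.

The algorithm of [2] leaves its deadlocks by the Brown–von Neumann equation. We do not study that combined algorithm.

## 3. The Results and the Idea of the Construction

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$,*
$$2^{cn}<\sup_{A,\,y_0}T(A,y_0)\le\sqrt2\cdot4^n.$$
*The inequality $T(A,y_0)>2^{cn}$ holds on a nonempty open set of pairs $(A,y_0)$, and hence for some integer matrices.*

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For every $r\ge1$ there are $d,m\le Cr$ and a maximum $G$ of $m$ affine functions on $\mathbb R^d$, with $\min G=G(0)=0$, one of whose gradient curves stays in the ball $|X|<2$ and has length at least $1.05^r-1$.*

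The constant $c$ given by the proof is extremely small. By Proposition 2.3, the integer matrices of Theorem 3.1 must have entries with exponentially many digits.

The construction has three steps.

1. We define a polygon $\gamma_r\subset\mathbb R^{r+1}$ of exponential length. Each side carries an affine function $\ell_i$ whose gradient points along that side.
2. Using a polytope with $O(r)$ inequalities, we replace the $\ell_i$ by affine functions $\phi_i$ of a *bounded* number of variables.
3. We build a linear program which brings the $\phi_i$ into play one after another. In passing from $r-1$ to $r$, a single copy of the previous program serves many parts of the polygon. By step 2, this costs only a bounded number of new constraints.

In step 2 many scales are superposed in the same coordinates, an idea from Assouad's embedding theorem [11]. Reusing one copy of a program recursively is in the spirit of [12], and hierarchies of doubly exponential coefficients were used in [6]. No result of these papers is needed.

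## 4. Geometrical Description of the Trajectory

Let $Z$ be a large even integer, fixed in Section 5 independently of $r$. Define $b,\kappa,\beta$ by
$$115.9\,Zb=0.98,\qquad\kappa=\tfrac{25}{16}b,\qquad\beta=\sqrt\kappa.$$
Let $\Lambda$ be the following continuous zigzag on $[0,1]$. It vanishes on $[0,0.01]$ and on $[0.99,1]$. Between these intervals lie $Z$ *runs* of length $115.9b$, on which its slope is alternately $3/4$ and $-3/4$. Thus $0\le\Lambda\le87b$. The endpoints of the runs are called *corners*.

Divide each run, from left to right, into:

- a *gap* of length $3b$;
- one hundred *cores* of length $b$, separated by 99 gaps of length $b/10$;
- a gap of length $3b$.

The two outer intervals are also gaps. Gaps and cores are called *pieces*. For a piece $e$, let $t_e$ be its right end and $\sigma_e$ the slope of $\Lambda$ on it. Put
$$\ell_e(t,\zeta)=t-t_e+\sigma_e\bigl(\zeta-\Lambda(t_e)\bigr),\qquad\ell_e(t)=\ell_e(t,\Lambda(t)).$$
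The function $\ell_e(t)$ vanishes at $t_e$ and has slopes between $7/16$ and $25/16$. If $e$ lies in a run, the slope on that run is $25/16$. Therefore, for every core $k$ and $t'\in[0,1]$,
$$\ell_e\bigl(t_k-b(1-t')\bigr)\ge\ell_e(t_k)-\kappa(1-t'),\tag{3}$$
with equality if $e$ and $k$ lie in the same run. If the core $k$ lies to the right of $e$, then
$$\ell_e(t_k)\ge\kappa\ \text{ for a gap }e,\qquad\ell_e(t_k)\ge1.1\kappa\ \text{ for a core }e.\tag{4}$$
Indeed, within one run $t_k-t_e$ is at least $b$ or $1.1b$, respectively. In all other cases $t_k-t_e\ge4b$, and $\frac7{16}\cdot4b=1.12\kappa$.

We define polygons $\gamma_r$ from $(0,0)$ to $(1,0)$ in the space of points $x=(t,\xi)\in\mathbb R\times\mathbb R^r$. For $r\ge1$ we write $\xi=(\zeta,\frac54b\,\xi')$, with $\zeta\in\mathbb R$ and $\xi'\in\mathbb R^{r-1}$. Primes refer to objects of level $r-1$.

The polygon $\gamma_0$ is the segment $[0,1]$. Over a gap, $\gamma_r$ has the single side $\{(t,\Lambda(t),0)\}$. Over a core $k$, it is the image of $\gamma_{r-1}$ under
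$$J_k(t',\xi')=\bigl(t,\Lambda(t),\tfrac54b\,\xi'\bigr),\qquad t=t_k-b(1-t').$$
This map is a similarity with ratio $\frac54b$. Since $100Z\cdot\frac54b>1.05$,
$$\operatorname{length}\gamma_r\ge1.05^r.\tag{5}$$

Attach an affine function of $x$ to each side. The side of $\gamma_0$ gets $t-1$, and the side over a gap $e$ gets $\ell_e(t,\zeta)$. The image $(k,i)$ of the $i$-th side of $\gamma_{r-1}$ over a core $k$ gets
$$\ell_{k,i}(x)=\ell_k(t,\zeta)+\kappa\,\ell'_i(1,\xi').$$
The coefficient of $t$ is always 1, and
$$\ell_{k,i}\circ J_k=\kappa\,\ell'_i.\tag{6}$$
Number the vertices of $\gamma_r$ as $x_0,\dots,x_N$, and let $\ell_i$ belong to the side $[x_{i-1},x_i]$. If $\nabla\ell'_i=(1,\nu)$, then $\nabla\ell_{k,i}=(1,\sigma_k,\frac54\nu)$. So by induction
$$\ell_i(x_i)=0,\qquad x_i-x_{i-1}=\Delta_i\nabla\ell_i,\tag{7}$$
where $\Delta_i>0$ is the increment of $t$ on the side.

## 5. Definition of Auxiliary Functions. Construction of a Polytope

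In this section the constants in $O(\cdot)$ are independent of $Z$ and $r$. We take $Z$ so large, and thus $b$ and $\beta$ so small, that the finitely many estimates below hold.

Call the cores and the corners *marks*. For a corner $k$, let $t_k$ be its position. Consider points $u=(t,\tau,w)$, where $t,\tau\in\mathbb R$ and $w$ has one coordinate $w^k$ for each mark. The dimension of this space does not depend on $r$. Let $\delta_k$ be the unit vectors of the $w$-space, and put
$$u^-=(0,0,0),\qquad u^+=(1,1,0),\qquad u^k=(t_k,t_k,\delta_k),$$
$$E=\Bigl\{u:\ w\ge0,\ \ \sum_kw^k\le400\tau,\ \ \tau\le t\le1\Bigr\}.$$
The set $E$ is a polytope containing $u^\pm$ and all $u^k$.

For a piece $e$ and a mark $k$, put $s_{ek}=b/10$ if $e$ is a core and $k\ne e$, and $s_{ek}=0$ otherwise. Put $D_e=200b$ for a core and $D_e=0$ for a gap. Define
$$p_e^k=\sigma_e\Lambda(t_k)+D_e-s_{ek},\qquad\phi_e(u)=\tau+p_e\cdot w+\ell_e(0)-D_e.$$
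The entries of $p_e$ lie in $[-66b,66b]$ for gaps and in $[133b,266b]$ for cores. Since $\ell_e(t)=t+\sigma_e\Lambda(t)+\ell_e(0)$, we have
$$\phi_e(u^k)=\ell_e(t_k)-s_{ek},\qquad\phi_e(u^-)=\ell_e(0)-D_e,\qquad\phi_e(u^+)=\ell_e(1)-D_e.\tag{8}$$

For a core $k$, define the affine map
$$L_k(t',\tau',w')=\bigl(t_k-b(1-t'),\ \ t_k-\kappa(1-\tau')-\beta p_k\cdot w',\ \ \delta_k+\beta w'\bigr).$$
Then $L_ku^+=u^k$, and substitution gives
$$\phi_e(L_ku')=\ell_e(t_k)-s_{ek}-\kappa(1-\tau')+\beta(p_e-p_k)\cdot w'.\tag{9}$$

**Lemma 5.1.** $L_kE\subset E$.

*Proof.* Let $u'\in E$ and $u=L_ku'$. Clearly $w\ge0$ and $t\le1$. We have $\tau\le t$, because $\kappa(1-\tau')\ge b(1-t')$ and $p_k\cdot w'\ge0$. Finally, $\sum_jw^j\le1+400\beta\le2$ and $\tau\ge0.01-O(b)\ge0.005$. □

We now lift each vertex $x_j$ of $\gamma_r$ to a point $u_j\in E$ with the same coordinate $t$. The endpoints of $\gamma_r$ are lifted to $u^-$ and $u^+$. The vertex over a corner $k$ is lifted to $u^k$, and a vertex $J_kx'_j$ is lifted to $L_ku'_j$.

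Each side also gets an affine function of the form $\phi_i(u)=\tau+p_i\cdot w+\text{const}$. The side of $\gamma_0$ gets $\tau-1$, the side over a gap $e$ gets $\phi_e$, and the side $(k,i)$ gets
$$\phi_{k,i}(u)=\phi_k(u)+\beta p'_i\cdot(w-\delta_k)+\kappa\,\phi'_i(u^+).\tag{10}$$
Since $p_{k,i}=p_k+\beta p'_i$, induction shows that all entries of all $p_i$ are at most $300b$ in absolute value. From (9) and $\beta^2=\kappa$ we obtain
$$\phi_{k,i}\circ L_k=\kappa\,\phi'_i.\tag{11}$$

Let $\Gamma$ be the convex hull of the following triples $(u,\zeta,u')$, where $t$ denotes the first coordinate of $u$:

- $(L_ku',\Lambda(t),u')$, for a core $k$ and $u'\in E$;
- $(u,\Lambda(t),u^+)$, where $u=u^\pm$ or $u=u^k$ for a corner $k$.

This is a polytope independent of $r$. Let $P_0$ be the segment $[u^-,u^+]$, and put
$$P_r=\bigl\{(u,\xi):\ (u,\zeta,u')\in\Gamma\text{ and }(u',\xi')\in P_{r-1}\text{ for some }u'\bigr\}.$$
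Thus $P_r$ is described with $O(r)$ variables and inequalities, with a constant depending on $Z$. Its points have $u\in E$. By induction it contains $(u_j,\xi_j)$ for every vertex $x_j=(t_j,\xi_j)$.

**Proposition 5.2.** *For every side $i$ of $\gamma_r$:*

(a) *$\phi_i(u)\le\ell_i(t,\xi)$ on $P_r$.*

(b) *$\phi_i(u_j)=\ell_i(x_j)$ for $j=i-1,i$.*

(c) *$\phi_i(u^+)\ge0$. If $r\ge1$ and the side lies over the piece $e$, then $\phi_i\ge0$ on $L_kE$ for every later core $k$, and at the lifted initial vertex of every later gap.*

*Proof.* The case $r=0$ is clear. Assume the statement for $r-1$.

*A side over a gap $e$.* It suffices to check (a) at the generating triples of $\Gamma$. At $u^\pm$ and at the corners, (8) gives equality. At $u=L_ku'$, (3) and (9) give
$$\ell_e(t)-\phi_e(u)\ge\kappa(t'-\tau')+\beta(p_k-p_e)\cdot w'\ge0,$$
since $p_k\ge p_e$ entrywise. Both inequalities are equalities if $u'=u^\pm$ and $k$ lies in the run of $e$. These cases of equality cover both ends of the gap, which proves (b).

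For a later core $k$, (4) and (9) give
$$\phi_e(L_ku')\ge\kappa\tau'-332b\beta\cdot400\tau'\ge0.$$
At $u^+$ and at the corners $k$ with $t_k\ge t_e$, we have $\phi_e\ge0$ by (8). A later gap starts at such a corner or at the end of a later core. This proves (c).

*A side $(e,i)$ over a core $e$.* Statement (b) follows from (6) and (11). For (a), note that
$$\ell_{e,i}(t,\xi)-\phi_{e,i}(u)=\kappa\bigl[\ell'_i(t',\xi')-\phi'_i(u')\bigr]+R,$$
where
$$R=\ell_e(t,\zeta)-\phi_e(u)-\beta p'_i\cdot(w-\delta_e)-\kappa(t'-\tau'-p'_i\cdot w').$$
The bracket is nonnegative on $P_{r-1}$. The function $R$ is affine in $(u,\zeta,u')$, so it is enough to check that $R\ge0$ at the generating triples. At $u=L_ku'$, (3) and (9) give
$$R\ge s_{ek}-\beta(p_e-p_k)\cdot w'-\beta p'_i\cdot(\delta_k-\delta_e).$$
The right side is $0$ if $k=e$, and is $b/10-O(b\beta)>0$ otherwise. By (8), $R=b/10-O(b\beta)$ at a corner and $R=200b-O(b\beta)$ at $u^\pm$. This proves (a).

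For (c), the last term of (10) is nonnegative by induction, and the middle term is $O(b\beta)$ on $E$. Thus (4), (8) and (9) yield the following lower bounds for $\phi_{e,i}$:
$$\begin{aligned}
&0.1\kappa-0.1b-O(b\beta)&&\text{on }L_kE\text{ for a later core }k,\\
&\tfrac7{16}\cdot3b-0.1b-O(b\beta)&&\text{at a later corner},\\
&\tfrac7{16}\cdot0.01-O(b)&&\text{at }u^+.
\end{aligned}$$
All three are positive. The only remaining point is $L_eu^+$, where the next gap starts. There $\phi_{e,i}=\kappa\phi'_i(u^+)\ge0$. □

From now on $Z$ is fixed.

## 6. Description of the Linear Program. Verification of Correctness

We pass to homogeneous coordinates. Identify $u$ with the vector $(1,u)$ of a space $V$, and let $\mu(U)$ be the first coordinate of $U\in V$. Extend $\phi_i$ and $L_k$ linearly to $V$, and let $\hat E$ be the cone generated by $E$. Then $L_k$ preserves $\mu$, and $|U|\le\text{const}\cdot\mu(U)$ on $\hat E$.

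A function has *size* $S$ if its epigraph is a projection of a polyhedron given with at most $S$ variables and at most $S$ inequalities.

**Proposition 6.1.** *Let $\eta>0$. For every $r\ge 0$ there are a sublinear function $q:V\to[0,\infty)$ with $q(u^+)=0$, and weights $\omega_1,\dots,\omega_N>0$, such that for every side $i$ of $\gamma_r$*
$$q(U)\ge\omega_i\bigl(-\phi_i(U)-\eta\mu(U)\bigr)\quad(U\in\hat E),\tag{12}$$
$$q(u_j)\le\omega_i\bigl(-\phi_i(u_j)+\eta\bigr)\quad(j=i-1,\,i).\tag{13}$$
*The size of $q$ is at most $C_0(r+1)$, with $C_0$ independent of $r$ and $\eta$.*

*Proof.* For $r=0$ take $q=\max(0,\mu-\tau)$ and $\omega_1=1$.

Let $q'$ and $\omega'_i$ be given for $r-1$. Being finite and sublinear, $q'$ is Lipschitz, and $q'\le M\mu$ on $\hat E$ for some $M$. Number the pieces $e=1,2,\dots$ from left to right. For a gap $e$, let $\bar u_e$ be its lifted initial vertex. Then $-\phi_e(\bar u_e)>0$, by Proposition 5.2(b) and (7).

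For small $\varepsilon>0$, define $q(U)$ as the value of the program
$$|U_0|_1+\sum_e\varepsilon^{3e}(\rho_e+\varepsilon\mu_e)\to\min$$
under the constraints
$$U=U_0+\sum_{\text{gaps}}\mu_e\bar u_e+\sum_{\text{cores}}L_eU_e+\mu_*u^+,\qquad U_0\in V,\quad\mu_*\ge0,\tag{14}$$
$$\begin{aligned}
&\mu_e\ge0,\quad\rho_e=-\mu_e\phi_e(\bar u_e)&&\text{for gaps},\\
&U_e\in\hat E,\quad\mu_e=\mu(U_e),\quad0\le\rho_e\le M\mu_e&&\text{for cores},
\end{aligned}$$
$$q'\Bigl(\sum_{\text{cores}}\varepsilon^eU_e\Bigr)\le\sum_{\text{cores}}\varepsilon^e\rho_e.\tag{15}$$
The program is homogeneous and feasible, and its objective is nonnegative. So $q$ is finite, nonnegative and sublinear, and the minimum is attained. Also $q(u^+)=0$. The function $q'$ occurs only once, and $V$ has fixed dimension. Hence the size grows by a constant.

Give the side over a gap $e$ the weight $\varepsilon^{3e}$, and the side $(e,i)$ the weight $\varepsilon^{3e}\omega'_i/\kappa$. In the rest of the proof, the constants in $O(\cdot)$ may depend on anything except $\varepsilon$ and $U$.

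*Verification of* (13). For a core $e$, represent $L_eu'_j$ by the single term $U_e=u'_j$, with $\rho_e=q'(u'_j)$. Let $\omega$ be the weight of the side $(e,i)$. For $j=i-1,i$, the induction hypothesis and (11) give
$$q(L_eu'_j)\le\varepsilon^{3e}\bigl(q'(u'_j)+\varepsilon\bigr)\le\omega\bigl(-\phi_{e,i}(L_eu'_j)+\kappa\eta+O(\varepsilon)\bigr).$$
Since $\kappa<1$, this gives (13) for small $\varepsilon$.

For a gap $e$, a single term likewise gives $q(\bar u_e)\le\varepsilon^{3e}(-\phi_e(\bar u_e)+\varepsilon)$. The final vertex of the gap is either $u^+$ or the initial vertex of the piece $e+1$. There $\phi_e=0$ and $q=O(\varepsilon^{3e+3})$.

*Verification of* (12). Consider a side over the piece $e$, with function $\phi$ and weight $\omega$. We may assume $U\in E$. Since $\phi$ is bounded on $E$, we may also assume $q(U)=O(\varepsilon^{3e})$, for otherwise (12) is trivial.

Take an optimal solution of the program. Then $|U_0|=O(\varepsilon^3)$, so applying $\mu$ to (14) shows that every $\mu_{e'}$ is at most $1+O(\varepsilon^3)$. Moreover,
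$$\rho_e\le\varepsilon^{-3e}q(U),\qquad\mu_{e'}=O\bigl(\varepsilon^{3(e-e')-1}\bigr)\quad(e'<e).\tag{16}$$
Apply $-\phi$ to (14). The vector $U_0$ and the pieces before $e$ contribute $O(\varepsilon)$. By Proposition 5.2(c), the later pieces and $u^+$ contribute at most $0$.

If $e$ is a gap, it follows that $-\phi(U)\le\rho_e+O(\varepsilon)\le q(U)/\omega+O(\varepsilon)$, as required.

If the side is $(e,i)$, then by (11)
$$-\phi(U)\le-\kappa\phi'_i(U_e)+O(\varepsilon).\tag{17}$$
Divide (15) by $\varepsilon^e$. For every core $e'\ne e$ we have $\varepsilon^{e'-e}\mu_{e'}=O(\varepsilon)$. This is clear for $e'>e$ and follows from (16) for $e'<e$. Both $|U_{e'}|$ and $\rho_{e'}$ are $O(\mu_{e'})$, and $q'$ is Lipschitz. Hence
$$q'(U_e)\le\rho_e+O(\varepsilon).$$
Combining this with (16), (17) and (12) for $q'$, we get
$$-\phi(U)\le\frac{\kappa\rho_e}{\omega'_i}+\kappa\eta\mu_e+O(\varepsilon)\le\frac{q(U)}{\omega}+\kappa\eta+O(\varepsilon).$$
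There are finitely many sides, so one sufficiently small $\varepsilon$ serves them all. □

The next lemma turns such inequalities into a statement about a trajectory.

**Lemma 6.2.** *Let $\Phi$ be a proper lower semicontinuous convex function of $X=(x,z)$, where $x\in\mathbb R^{r+1}$. Suppose there are points $X_j=(x_j,z_j)$ with $|z_j|\le\eta$, and weights $\omega_i>0$, such that for every side $i$*
$$\begin{aligned}
\Phi(X)&\ge\omega_i(-\ell_i(x)-\eta)&&\text{for all }X,\\
\Phi(X_j)&\le\omega_i(-\ell_i(x_j)+\eta)&&\text{for }j=i-1,\,i.
\end{aligned}\tag{18}$$
*If $\eta$ is small enough, depending only on $r$, then the gradient curve of $\Phi$ from $X_0$ has an arc of length at least $1.05^r-1$ within distance $1/2$ of $\gamma_r\times\{0\}$.*

*Proof.* Let $\bar X(t)=(\bar x(t),\bar z(t))$, $0\le t\le1$, be the polygon through $X_0,\dots,X_N$, parametrized by its first coordinate. By (7), $\dot{\bar x}=\nabla\ell_i$ on the $i$-th interval. Reparametrize the gradient curve so that $\dot X\in-\partial\Phi(X)/\omega_i$ on that interval. There, (1), (18) and the convexity of $\Phi$ give
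$$\dot X\cdot(X-\bar X)\le\frac{\Phi(\bar X)-\Phi(X)}{\omega_i}\le\ell_i(x)-\ell_i(\bar x)+2\eta=\dot{\bar x}\cdot(x-\bar x)+2\eta.$$
Consequently
$$\tfrac12\tfrac{d}{dt}|X-\bar X|^2\le2\eta+|\dot{\bar z}|\,|X-\bar X|.$$
Put $D=\max_t|X-\bar X|$. Since $\int|\dot{\bar z}|\le2N\eta$, we obtain $D^2\le4\eta+4N\eta D$. Thus $D\to0$ as $\eta\to0$. The arc passes within $D$ of $X_0,\dots,X_N$ in this order. By (5), its length is at least $1.05^r-2ND$. □

**Proof of Theorem 3.2.** Fix $\eta$ so small that Lemma 6.2 applies with $\eta$ and with $2\eta$. Take $q$ from Proposition 6.1. Write the conditions
$$(u,\xi)\in P_r,\qquad q(u)\le s$$
as a system of $O(r)$ affine inequalities $\pi_l(x,z)\le0$. Here $x=(t,\xi)$, and $z$ collects the $O(r)$ other variables, including $s$. Let $\Pi$ be the resulting polyhedron.

On $\Pi$ we have $s\ge0$. By (12) and Proposition 5.2(a), we also have
$$s\ge\omega_i(-\ell_i(x)-\eta)\quad\text{on }\Pi,\ \text{for all }i.$$
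By Farkas' lemma, each of these finitely many inequalities follows from a nonnegative combination of the inequalities $\pi_l\le0$. So for large $K$ the function
$$G=s+K\max\bigl(0,\max_l\pi_l\bigr)$$
satisfies $G\ge0$ and $G\ge\omega_i(-\ell_i(x)-\eta)$ everywhere. It is a maximum of $O(r)$ affine functions.

Each vertex $x_j$ has a lift $X_j=(x_j,z_j)\in\Pi$ with $u=u_j$ and $s=q(u_j)$. By (13) and Proposition 5.2(b), these points satisfy the second line of (18) for $\Phi=G$. Also $G(X_N)=q(u^+)=0$.

Rescaling the variables $z$ affects none of these inequalities, so we can arrange that $|z_j|\le\eta$. Lemma 6.2 now gives the required length. Since $X_N$ is a minimizer, the curve stays within distance $|X_0-X_N|<2$ of it. It remains to move the origin to $X_N$. □

**Proof of Theorem 3.1.** The upper bound is Proposition 2.1. For the lower bound, apply Theorem 3.2 with $r=\lfloor n/(3C)\rfloor$, and write
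$$G(X)=\max_{i\le m}(\alpha_i\cdot X+\theta_i).$$
Since $G(0)=0$, all $\theta_i\le0$. By repeating affine functions we may assume that $n=2d+m$.

Take $2d$ pure strategies $(j,\pm)$, $j\le d$, followed by $m$ pure strategies $i$. Put
$$B_i^{(j,\pm)}=\theta_i\pm2d\,\alpha_i^j,\qquad A=\begin{pm} 0&-B^{T}\\B&0\end{pm}.$$
For $|X|<2$ define a mixed strategy $y(X)$ by
$$y^{(j,\pm)}=\frac{1\pm X^j/2}{2d},\qquad y^i=0.$$
The first $2d$ entries of $Ay(X)$ vanish, and the others are $\alpha_i\cdot X+\theta_i$. Hence $f(y(X))=G(X)$.

Let $X(t)$ be the curve of Theorem 3.2. Almost everywhere $\dot X=-\alpha$, where $\alpha$ is a convex combination of those $\alpha_i$ which attain the maximum. The same combination of the corresponding rows of $A$ is $(\theta\pm2d\alpha^j;\,0)$, for some $\theta\le0$. Subtract $\theta\mathbf 1$, and then subtract the vector $(0;\,-\theta\mathbf 1)$, which is nonnegative and vanishes on the support of $y$. By the description of $\partial\Phi$ in Section 2,
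$$(\pm2d\alpha^j;\,0)\in\partial\Phi(y(X)).$$
This vector equals $-8d^2\,\frac{d}{dt}y(X(t))$. So $y(X(8d^2t))$ is the gradient curve of the game. The map $X\mapsto y(X)$ multiplies lengths by $\sqrt2/(4d)$. Therefore
$$T\bigl(A,y(X(0))\bigr)\ge\frac{\sqrt2}{4d}\,(1.05^r-1)>2^{cn}$$
for a suitable $c>0$ and all large $n$.

Finally, suppose that two games satisfy $|f-\tilde f|\le\varepsilon$ on $Y$. Adding the inequalities (1) for their gradient curves gives
$$|y(t)-\tilde y(t)|^2\le|y_0-\tilde y_0|^2+4\varepsilon t.$$
Length is lower semicontinuous under locally uniform convergence, so the set where $T>2^{cn}$ is open. It therefore contains a pair with a rational skew-symmetric matrix, which can be scaled to an integer one. □

## 7. Some Further Examples

Lemma 6.2 applies to two other familiar flows. We keep the notation of the proof of Theorem 3.2, before the origin was moved.

**Example 1.** Intersect $\Pi$ with the cube $[-1,1]^d$, which contains all the points $X_j$. Let $\Phi$ equal the linear function $s$ on this polytope and $+\infty$ outside it. Then (18) holds. So the projected gradient flow of a linear objective, on a polytope in $[-1,1]^d$ given by $O(d)$ inequalities, can have length $2^{\Omega(d)}$.

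**Example 2.** Let $G_1,\dots,G_m$ be the affine pieces of $G$. The function $\lambda^{-1}\ln\sum_i e^{\lambda G_i}$ differs from $G$ by at most $(\ln m)/\lambda$. For large $\lambda$ it satisfies (18) with $2\eta$ in place of $\eta$. Up to parametrization, it has the same gradient curves as $\sum_ie^{\lambda G_i}$. So a sum of $O(d)$ exponentials of affine functions on $\mathbb R^d$ can have a gradient arc of length $2^{\Omega(d)}$ inside a ball of fixed radius.
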